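# Learning from positive data in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton showed that a Bayesian learner which knows the instance distribution has almost the same error bound from positive examples as from labelled ones. He implemented the learner by building theories one clause at a time. We show that this near-equality does not extend to efficient learners of such theories, assuming subexponential hardness of Learning With Errors.

Suppose the target is a union of $k$ clauses from a list of polynomial length, and there are $m$ examples, with $\ln m\le k\le m$. Expected error $\tilde O(k/m)$ is attainable from positive examples by exhaustive search, and from labelled examples in polynomial time. Under the assumption, the best worst-case error attainable from positive examples in polynomial time is $\sqrt{k/m}$, up to a factor $m^{o(1)}$. The lower bound allows hypotheses to be arbitrary circuits. The upper bound is unconditional and comes from a covering algorithm with access to exact generalities.

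The gap between $1/m$ and $m^{-1/2}$ is also exhibited for one fixed prior, with a tail moderately heavier than Muggleton's. Finally, an unconditional example shows that the clause score proposed for Progol4.2 can incur constant error at arbitrarily large sample sizes.

## 1 Introduction

Muggleton [18] gave a quantitative argument that negative examples are almost dispensable. When the $i$th hypothesis has prior probability proportional to $1/i^2$, he bounded the expected error by $(2.33+2\ln m)/m$ for $m$ positive examples, and by $(1.51+2\ln m)/m$ for $m$ labelled examples. Both learners are efficient because this prior lets them ignore all but $O(m)$ hypotheses.

Theories with many clauses are too numerous for such enumeration. The implementation in [18] therefore assembles a theory clause by clause. With labelled examples, greedy assembly costs only a logarithmic factor in error [12]. It is natural to ask whether some efficient method does as well with positive examples.

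Under a standard type of lattice assumption, none does. The reason is as follows. A clause which wrongly covers a region of probability $\epsilon$ is refuted by one negative example, and such an example arrives within about $1/\epsilon$ labelled draws. With positive examples, the same fault appears only as a shortfall of order $\epsilon$ in the clause's coverage, which can take $1/\epsilon^2$ draws to detect. The Bayesian learner avoids this cost by weighing all the clauses of a theory together. We construct clauses for which any learner that gains a comparable advantage can be used to solve Learning With Errors (LWE).

Section 2 fixes the framework and the assumption. Section 3 describes the construction and its tradeoff between examples and time. Section 4 gives nearly matching bounds on expected error, and shows how far the prior of [18] can be relaxed. Section 5 examines the Progol4.2 score and gives the covering algorithm. Section 6 compares the results with earlier work. The theorems are proved in Appendix A.

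## 2 Positive example framework with bounded time

Let $D_X$ be a known distribution on a countable set $X$. The *generality* of $H\subseteq X$ is $g(H)=D_X(H)$. A *clause* is identified with the set of instances it covers, and a *theory* is a union of clauses. A *problem* consists of $X$, $D_X$ and a list of $n$ clauses.

The target $T$ is a theory with $g(T)>0$. Positive examples are independent draws from $D_X$ conditioned on $T$. Labelled examples are independent draws from $D_X$, each marked with its membership in $T$. The error of $H$ is $g(H\setminus T)+g(T\setminus H)$. We write $EE(m)$ for the expected error after $m$ examples, averaged over the prior $D_{\mathcal H}$ when one is specified.

### 2.1 Two benchmarks

The Bayesian learner of [18] maximises $f_m(H)=D_{\mathcal H}(H)\,g(H)^{-m}$ among hypotheses which cover the examples. For a uniform prior on $N$ theories, it returns a least general consistent one. Then $g(H)\le g(T)$, so at least half of the error consists of omissions. A union bound shows that the error exceeds $x$ with probability at most $N\exp(-mx/2)$. Integration gives the standard bound

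$$EE(m)\le \frac{2(1+\ln N)}{m}. \tag{1}$$

For unions of at most $k$ clauses we have $N\le n^k$, so the error is $O(k\ln n/m)$.

From labelled examples, Haussler's method [12] discards every clause covering a negative example and covers the positive examples greedily. It takes polynomial time and has expected error $O(k\ln n\ln m/m)$.

### 2.2 Computation

A learner may sample from $D_X$, test whether a clause covers an instance, and obtain the exact generality of any theory. In the problems used for our computational lower bounds, all three operations take polynomial time.

For those bounds, a learner is a randomised Boolean circuit which may depend on the problem and the prior. Its output is any circuit for classifying instances. This includes all polynomial-time algorithms whose hypotheses can be evaluated in polynomial time.

An LWE instance of dimension $\kappa$ and prime modulus $q$ has a uniform secret $u\in\mathbb F_q^\kappa$. It supplies independent samples $(h,\langle h,u\rangle+e)$, where $h$ is uniform and $e$ is independent noise. Let $q(\kappa)$ be the least prime that is at least $\kappa^2$.

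**Assumption LWE($\theta$).** *Take $q=q(\kappa)$. Let $e$ be a centred Gaussian of standard deviation $\kappa$, rounded to an integer and reduced modulo $q$. For all sufficiently large $\kappa$, no randomised circuit of size $2^{\kappa^\theta}$ recovers $u$ with probability at least $1/10$.*

We need this for some $\theta\in(1/2,1)$. The parameters lie in the range of Regev's quantum reduction from worst-case lattice problems [20]. The fastest known algorithms take time $2^{\Omega(\kappa)}$ (see [3]).

## 3 Clauses built from disequations

Fix a prime $q$ and positive integers $\ell,b$. Let $U$ be the uniform distribution on $Y=(\mathbb F_q^b\times\mathbb F_q)^\ell$, and write an instance as $x=(a_j,r_j)_{j=1}^{\ell}$. The clauses are

$$C_{j,v}=\{x:\ r_j\ne\langle a_j,v\rangle\},\qquad 1\le j\le \ell,\quad v\in\mathbb F_q^b .$$

A target takes one clause for each $j$. For $s=(s_1,\dots,s_\ell)$ put

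$$T_s=C_{1,s_1}\cup\dots\cup C_{\ell,s_\ell}.$$

The negative region $N_s=Y\setminus T_s$ has probability $\epsilon=q^{-\ell}$. Within $N_s$ the vectors $a_j$ are uniform, so

$$U(N_s\setminus C_{j,v})=\epsilon/q\qquad\text{whenever } v\ne s_j. \tag{2}$$

Thus every incorrect clause covers most of the negative region, and a few negative examples eliminate them all. The complement of any theory is the solution set of a linear system, so generality can be computed by Gaussian elimination.

Let $\Pi(q,\ell,b,t)$ be the problem made of $t$ disjoint, equally probable copies of $Y$, each with its own clauses. Its prior chooses $s$ uniformly and independently in each copy. There are $t\ell q^b$ clauses, and each target uses $t\ell$ of them.

**Theorem 1 Examples against time.** *Let $q\ge\max(5,2\ell)$ be prime, let $1\le d\le\ell$, and put $\epsilon=q^{-\ell}$.*

*(a) For $0<\delta<1$, any target of $\Pi(q,\ell,b,1)$ can be identified with probability at least $1-\delta$ from*
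$$m\ge 38\,q^{2\ell-d}\ln(2\ell q^{bd}/\delta)$$
*positive examples, in time $q^{bd}\,\mathrm{poly}(m,\ell,b,\ln q)$.*

*(b) Suppose a learner of size $S$ has $EE(m)\le\epsilon/4$ on $\Pi(q,\ell,b,t)$ from*
$$m\le \frac{t\,q^{2\ell-d}}{50\cdot 2^\ell}$$
*positive examples. Consider LWE of dimension $bd$ and modulus $q$, with any noise law, and put $\rho=\Pr(e=(q-1)/2)$. Then a circuit of size $\mathrm{poly}(S,m,t,q^\ell,q^b)$ recovers the secret with probability at least $1/4-m\rho$.*

**Proof.** See Appendix A.1. □

The learner in (a) examines $d$ clauses at a time. As $d$ increases from $1$ to $\ell$, the main factor $q^{2\ell-d}$ in its sample size falls from $1/(q\epsilon^2)$ to $1/\epsilon$. The factor $q^{bd}$ in its running time is the cost of exhaustive search for an LWE secret of dimension $bd$. Part (b) says that a learner using appreciably fewer examples solves LWE in that same dimension. Neither part needs a hardness assumption.

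## 4 Analysis of expected error

**Theorem 2 Lower bound for efficient learners.** *Assume LWE($\theta$) for some $\theta>1/2$, and fix $\delta>0$ and $A\ge1$. For all sufficiently large $m$ and every integer $k$ with $\ln m\le k\le m$, there are a problem and a prior with the following properties.*

1. *$D_X$ is uniform on a finite set, and there are at most $km^\delta$ clauses.*
2. *Every target is a union of at most $k$ clauses and has generality at most $1/2$.*
3. *Every learner of size at most $m^A$ which receives $m$ positive examples has*
$$EE(m)\ge m^{-\delta}\sqrt{k/m}.$$

**Proof.** See Appendix A.2. □

**Theorem 3 Upper bound by covering.** *There is a learner which uses coverage tests and exact generalities, runs in time polynomial in $n$ and $m$, and returns a union of clauses. For every problem, every target that is a union of at most $k$ clauses, and every $m\ge4$, its expected error from positive examples satisfies*
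$$EE(m)=O\!\left(\sqrt{\frac{k\,\ln(nm)\ln m}{m}}\right).$$
*The learner is given neither $k$ nor $g(T)$, and the implied constant is absolute.*

**Proof.** The learner is described in Section 5.2 and analysed in Appendix A.3. □

Under the assumption, and in the range of Theorem 2, the efficient rate is therefore the square root of both benchmarks in Section 2.1, up to a factor $m^{o(1)}$.

The problem in Theorem 2 varies with $m$, whereas [18] fixes one prior. That prior leaves mass $O(2^{-B})$ outside its first $2^B$ hypotheses. Any tail of order $2^{-\alpha B}$, with $\alpha>0$ fixed, would serve equally well. Indeed, applying (1) to the first $O(m^{1/\alpha})$ hypotheses gives error $O(\ln m/m)$ with polynomially many evaluations. The next theorem shows that a tail $2^{-B^\sigma}$ does not suffice. Here polynomial time means polynomial in the total length of the examples.

**Theorem 4 Expected error for a fixed prior.** *Let $1/2<\sigma<\theta<1$ and assume LWE($\theta$). There are a countable $X$, a distribution $D_X$, and a prior on theories of generality at most $1/2$, with membership and generality computable in polynomial time, such that the following hold.*

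*(a) For all large $B$, the prior mass outside the $2^B$ most probable theories is at most $2^{-B^\sigma}$.*

*(b) Maximising $f_m$ on positive examples gives $EE(m)=O(1/m)$.*

*(c) A polynomial-time learner has $EE(m)=O(1/m)$ from labelled examples.*

*(d) A polynomial-time learner has $EE(m)=O(\ln m/\sqrt m)$ from positive examples.*

*(e) Every polynomial-time learner has $EE(m)\ge m^{-1/2-o(1)}$ from positive examples.*

**Proof.** See Appendix A.4. □

Only (e) uses the assumption, and it holds at all large sample sizes. If LWE($\theta$) holds for every $\theta<1$, then $\sigma$ can be arbitrarily close to the value $1$ which corresponds to the prior of [18].

## 5 Implementation

### 5.1 The Progol4.2 score

Suppose a candidate clause $C$ has size $\mathrm{sz}(C)$, covers $p>0$ new examples, and adds generality $\Delta g$. Section 5 of [18] estimates the size and generality of the finished theory by multiplying $\mathrm{sz}(C)$ and $\Delta g$ by $m/p$. Maximising the resulting estimate of $f_m$ is the same as minimising

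$$\mathrm{score}(C)=\ln\frac{m\,\Delta g}{p}+\frac{\mathrm{sz}(C)}{p}. \tag{3}$$

A clause which happens to cover more than its share of the examples gains more in the first term than it need pay in the second. The next theorem makes this precise, even when all code lengths are inflated by a factor $\lambda$.

**Theorem 5 Error of the clause score.** *Let $\lambda\ge1$ and $m\ge2000\lambda^2$. There is a finite problem with $\sum_C\exp(-\mathrm{sz}(C)/\lambda)=1$, and a one-clause target of size $\lambda\ln2$ and generality $1/4$, with the following property. With probability at least $1-\exp(-m/(4\cdot10^5\lambda^2))$, the first clause selected by minimising (3) covers negative instances of probability at least $1/(3000\lambda)$.*

**Proof.** See Appendix A.5. □

Adding further clauses cannot remove this error. Hence, for fixed $\lambda$, the rule has no vanishing error bound that depends only on $m$ and the size of the target. The example depends on $m$ and has exponentially many clauses. It concerns rule (3) with exact generalities and unrestricted clause search, rather than any released program.

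### 5.2 Covering by scale

The learner of Theorem 3 adds large contributions first. Later clauses are then judged only on small uncovered regions, where counts have small variance.

Put $R=\lceil\log_2m\rceil$, $M=\lfloor m/(R+1)\rfloor$ and $L=\ln(2nm^2)$. Form disjoint batches $0,\dots,R$ of $M$ examples each, and let $P_i$ denote empirical frequency in batch $i$. Put

$$\tau_i=2^{-i},\qquad \eta_i=\sqrt{5\tau_iL/M}.$$

For a guess $\gamma$ of $g(T)$, write $\mu=g/\gamma$ and start from $H=\emptyset$. For $i=0,1,\dots$, as long as $\tau_i\ge720L/M$, perform the following round.

1. *Admit* each clause $C$ for which $\mu(C\setminus H)\le\tau_i$ and $\mu(C\setminus H)\le P_i(C\setminus H)+\eta_i$.
2. Pass once through the admitted clauses. Add $C$ to the current $H$ whenever $\mu(C\setminus H)>\tau_i/2$.

Call the result $H_\gamma$. Compute it for every $\gamma=j\,g(C)/m$, where $C$ is a clause of positive generality and $j$ is an integer with $m\le j\le m^2$. Return the candidate which minimises $g(H_\gamma)-2P_R(H_\gamma)$.

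## 6 Conclusion

Without a limit on time, positive and unlabelled examples are known to give nearly the same worst-case sample bounds for VC classes as labelled examples [16, 17]. Denis [9] gave polynomial-time learners from such data for classes including $k$-DNF. Comparing a clause's coverage with its generality, as in Section 5.2, follows that approach. Decreasing thresholds are a familiar device in greedy optimisation [2]. Work on learning from satisfying assignments [7, 15] measures error relative to the mass of a possibly very sparse target. Our lower bound holds for ordinary additive error.

Gaps between efficient and unrestricted sample complexity were established in [8, 21, 6, 5]. Those results make learning from labelled examples hard, whereas here it is easy. A quadratic dependence on $1/\epsilon$ was proved for statistical query algorithms learning halfspaces with random label noise [10]. Statistical query bounds are also known for planted satisfiability [11]. Theorem 2 concerns noiseless data and applies, conditionally, to all efficient algorithms. We know of no earlier lower bound of this kind for positive examples under a known distribution.

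Several ingredients of the construction come from elsewhere.

- An example in Section 3 says that $s$ avoids an affine subspace. The family is thus a block-structured, large-field relative of the planted flat satisfiability problem of Berthet and Ellenberg [4].
- Random disequations are studied by Ivanyos [13]. Arora and Ge [1] exploit the fact that LWE noise avoids some values.
- Replacing a disjunction by a random linear combination is Razborov's device [19].
- The Vandermonde encoding is used by Jain, Lin and Saha [14]. Blockwise encoding and random shifts of the secret are described in [3].
- A reduction that is valid only up to a given sample size also appears in [5].

The step added here is to discard the linear combinations which involve fewer than $d$ clauses, and to bound the statistical effect of doing so. This produces the threshold $q^{2\ell-d}$, which the algorithm of Theorem 1(a) nearly meets.

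These results do not contradict the theorems of [18]. They show that, under the lattice assumption, its efficient near-equality between positive and labelled data depends on the tail of the prior. Our hard clauses are algebraic. We have not determined whether the same assumption gives the square-root rate for independent Boolean attributes, or for the clauses of natural grammars.

## A Proofs of Theorems 1 to 5

We use Bernstein's inequality in the following form. If $\hat p$ is the frequency of an event of probability $p$ in $M$ independent trials, then

$$\Pr(|\hat p-p|>\eta)\le2\exp\!\left(-\frac{M\eta^2}{2p+2\eta/3}\right). \tag{4}$$

### A.1 Proof of Theorem 1

**Part (a).** Cover $\{1,\dots,\ell\}$ by at most $\ell$ sets $J$ of size $d$. For each $J$ and each tuple $v=(v_j)_{j\in J}$, let $E_v$ be the event that $r_j=\langle a_j,v_j\rangle$ for all $j\in J$. Then $U(E_v)=q^{-d}$, so a positive example lies in $E_v$ with probability

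$$\frac{q^{-d}-U(E_v\cap N_s)}{1-\epsilon}\le 2q^{-d}.$$

For the correct tuple, $U(E_v\cap N_s)=\epsilon$. For any other tuple it is at most $\epsilon/q$, by (2). The correct tuple therefore has the smallest probability, by a margin greater than $2\epsilon/3$.

Since $\epsilon\le q^{-d}$, inequality (4) shows that a given frequency deviates by more than $\epsilon/3$ with probability at most $2\exp(-m\epsilon^2q^d/38)$. There are at most $\ell q^{bd}$ frequencies. Choosing the least frequent tuple for each $J$ thus recovers $s$ with probability at least $1-\delta$.

**Part (b).** Define the *residual* $z\in\mathbb F_q^\ell$ of an instance by $z_j=r_j-\langle a_j,s_j\rangle$. In a positive example of $T_s$, the tuple $a=(a_j)_j$ is uniform, and $z$ is independent of $a$ and uniform on the nonzero vectors. Call this law of the residual $P$.

*Step 1: disequations.* Take $m$ LWE samples and subtract $(q-1)/2$ from each second component. This gives pairs $(h,y)$ with $y=\langle h,u\rangle+\xi$. With probability at least $1-m\rho$, every $\xi$ is nonzero. Condition on this event. The values $\xi$ remain independent of each other, of $u$, and of the vectors $h$.

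*Step 2: simulated examples.* Split $u$ into blocks $u_0,\dots,u_{d-1}\in\mathbb F_q^b$, and split each $h$ likewise. Choose independent uniform $o_1,\dots,o_\ell\in\mathbb F_q^b$ once, and define

$$s_j=o_j+\sum_{i=0}^{d-1}j^iu_i .$$

The simulator does not know $s$. For each fixed $u$, the tuple $s$ is uniform.

Let $G$ be the set of vectors in $\mathbb F_q^\ell$ with at least $d$ nonzero entries. Convert a pair $(h,y)$ into an instance as follows.

1. Choose $c$ uniformly from $G$.
2. Choose $a$ uniformly subject to $\sum_jc_j\,j^ia_j=h_i$ for $0\le i<d$.
3. Choose $r$ uniformly subject to $\langle c,r\rangle=y+\sum_jc_j\langle a_j,o_j\rangle$.

The elements $1,\dots,\ell$ are distinct in $\mathbb F_q$. The matrix $(c_jj^i)_{i,j}$ therefore contains a $d\times d$ Vandermonde matrix with columns multiplied by nonzero scalars. So the linear map in item 2 is onto. Since $h$ is uniform, $a$ is uniform given $u,o,c,\xi$.

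Item 2 also gives
$$\sum_jc_j\langle a_j,s_j\rangle=\sum_jc_j\langle a_j,o_j\rangle+\langle h,u\rangle .$$
The constraint in item 3 is thus equivalent to $\langle c,z\rangle=\xi$. Given $u,o,c,\xi,a$, the residual is uniform on this hyperplane.

The set $G$ is invariant under multiplication by nonzero scalars. Averaging over $c$ therefore gives the same law for every nonzero $\xi$. It follows that, given $u$ and $o$, the simulated instances are independent. In each of them $a$ is uniform, and $z$ is independent of $a$ with law

$$Q(z)=\frac{|\{c\in G:\langle c,z\rangle=1\}|}{|G|\,q^{\ell-1}} .$$

In particular $Q(0)=0$, so every simulated instance is positive.

*Step 3: $Q$ is close to $P$.* Let $F$ be the set of nonzero vectors outside $G$. Then

$$|F|\le2^\ell q^{d-1},\qquad |G|\ge(q-1)^\ell\ge q^\ell(1-\ell/q)\ge q^\ell/2 .$$

Put $W(z)=|\{c\in F:\langle c,z\rangle=1\}|$ and $\pi=q^{\ell-1}/(q^\ell-1)\ge1/q$. For $z\neq0$, exactly $q^{\ell-1}$ vectors $c$ satisfy $\langle c,z\rangle=1$. Hence

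$$\frac{Q(z)}{P(z)}=\frac{q^{\ell-1}-W(z)}{|G|\,\pi}.$$

Under $P$, each event $\langle c,z\rangle=1$ with $c\ne0$ has probability $\pi$. For distinct proportional vectors, the two events are disjoint. For linearly independent vectors, their intersection has probability $q^{\ell-2}/(q^\ell-1)\le\pi^2$. All covariances between distinct events are thus nonpositive, and $\mathrm{Var}_P(W)\le|F|\pi$. Therefore

$$\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)=\frac{\mathrm{Var}_P(W)}{|G|^2\pi^2}\le\frac{q|F|}{|G|^2}\le4\cdot2^\ell q^{d-2\ell}. \tag{5}$$

*Step 4: running the learner.* Choose a copy $I$ uniformly from the $t$ copies, and assign it the target $T_s$. Choose known, independent, uniform targets for the other copies. For each of the $m$ examples, pick a copy uniformly. In copy $I$, apply Step 2 to an unused pair. In any other copy, generate an exact positive example.

Compare this with the ideal experiment in which copy $I$ also supplies exact positive examples. Given $u$, $o$, $I$ and the other targets, (5) bounds the divergence between the two example sequences by

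$$\frac mt\cdot4\cdot2^\ell q^{d-2\ell}\le0.08 .$$

By Pinsker's inequality, their total variation distance is at most $0.2$.

In the ideal experiment, the whole target follows the prior, and the target and examples are jointly independent of $I$. The learner's error within copy $I$, measured by $U$, thus has expectation $EE(m)\le\epsilon/4$. By Markov's inequality it is at most $\epsilon/2$ with probability at least $1/2$. In the simulation, the same event has probability at least $0.3$.

*Step 5: recovering the secret.* Suppose this event occurs. Let $Z\subseteq Y$ be the set which the hypothesis rejects in copy $I$. Put $\alpha=U(N_s\setminus Z)$ and $\beta=U(Z\setminus N_s)$, so that $\alpha+\beta\le\epsilon/2$. By (2),

$$U(Z\setminus C_{j,s_j})\ge\epsilon-\alpha,\qquad U(Z\setminus C_{j,v})\le\epsilon/q+\beta\quad(v\ne s_j).$$

The gap is at least $\epsilon/2-\epsilon/5>\epsilon/4$. By Hoeffding's inequality, $O(\epsilon^{-2}\ln(\ell q^b))$ uniform instances suffice to estimate all these quantities within $\epsilon/8$, with probability at least $0.99$. Maximising over $v$ then gives every $s_j$. Subtracting $o_j$ and interpolating gives $u$.

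The success probability is at least $0.29-m\rho$. Implementing the uniform choices with boundedly many fair coins loses less than $0.04$, at polynomial cost. The whole circuit has size $\mathrm{poly}(S,m,t,q^\ell,q^b)$. □

### A.2 Proof of Theorem 2

For the noise in Assumption LWE($\theta$), the event $e=(q-1)/2$ requires the underlying Gaussian to have absolute value at least $q/2-1$. Thus, for $\kappa\ge2$,

$$\rho\le2\exp\!\left(-\frac{(\kappa^2/2-1)^2}{2\kappa^2}\right)\le4\exp(-\kappa^2/8). \tag{6}$$

All asymptotic statements below are uniform in $k$. Put

$$b=d=\left\lceil\frac{\ln m}{(\ln\ln m)^2}\right\rceil,\qquad\kappa=bd,\qquad q=q(\kappa).$$

By Bertrand's postulate, $\ln q=(4+o(1))\ln\ln m$. Hence $q^b=q^d=m^{o(1)}$. Let $\ell$ be the least integer with $\ell\ge d$ and

$$\frac{q^{2\ell-d}}{100\,\ell\,2^\ell}\ge\frac mk . \tag{7}$$

For large $m$, the integer $\lceil\ln m/\ln\ln m\rceil$ meets both conditions, so $\ell$ is at most this value. Consequently $\ell\le k$, $q\ge\max(5,2\ell)$ and $\ell2^\ell=m^{o(1)}$. Either $\ell=d$, or (7) fails at $\ell-1$. In both cases $q^{2\ell}\le(m/k)\,m^{o(1)}$, and so

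$$\epsilon=q^{-\ell}\ge m^{-o(1)}\sqrt{k/m}.$$

Put $t=\lfloor k/\ell\rfloor\ge k/(2\ell)$. Take $\Pi(q,\ell,b,t)$ and add $t$ further copies of $Y$ which no clause meets, keeping $D_X$ uniform. Targets have at most $k$ clauses and generality below $1/2$. The number of clauses is $t\ell q^b\le km^{o(1)}$.

Suppose a learner of size at most $m^A$ has $EE(m)\le\epsilon/8$. Its expected error on $\Pi(q,\ell,b,t)$ is then at most $\epsilon/4$. By (7), Theorem 1(b) applies. Together with (6), it gives a circuit of size $m^{O(1)}$ which solves LWE in dimension $\kappa$ with probability $1/4-o(1)$. But

$$\kappa^\theta\ge\frac{(\ln m)^{2\theta}}{(\ln\ln m)^{4\theta}},$$

which grows faster than $\ln m$. For large $m$ this contradicts the assumption. Therefore $EE(m)>\epsilon/8\ge m^{-\delta}\sqrt{k/m}$. □

### A.3 Proof of Theorem 3

There are at most $nm^2$ guesses. A round is performed only if $\tau_i>1/m$, so each guess uses only batches $0,\dots,R-1$. Since $g(C\setminus H)=g(C\cup H)-g(H)$, the procedure takes polynomially many permitted operations.

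The bound is trivial for $k>m$, so assume $k\le m$. Let $P$ now denote the law of a positive example, and put $\Delta=\sqrt{kL/M}$.

*A good guess.* The most general clause $C$ of the target satisfies $g(C)\le g(T)\le m\,g(C)$. Taking $j=\lceil m\,g(T)/g(C)\rceil$ gives a guess with $g(T)\le\gamma\le(1+1/m)g(T)$. Fix this guess. For every set $B$,

$$\mu(B\cap T)\le P(B)\le(1+1/m)\,\mu(B\cap T). \tag{8}$$

*Concentration.* In each round performed, $\tau_i/m\le\eta_i\le\tau_i/12$. At the start of round $i$, the theory $H$ is independent of batch $i$. If $B=C\setminus H$ has $\mu(B)\le\tau_i$, then $P(B)\le2\tau_i$. By (4),

$$|P_i(B)-P(B)|\le\eta_i \tag{9}$$

fails with probability at most $2\exp(-L)$. Hence, with probability at least $1-1/m$, inequality (9) holds for all such clauses in all rounds. Assume that it does.

*Omissions.* We claim that each target clause has $\mu(C\setminus H)\le\tau_i$ at the start of round $i$. This holds for $i=0$ because $\mu(T)\le1$. If it holds in round $i$, then (8) and (9) show that the clause is admitted. After the pass, it satisfies $\mu(C\setminus H)\le\tau_i/2$, whether or not it was added. This proves the claim, and gives

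$$\mu(T\setminus H)\le\min(1,k\tau_i) \tag{10}$$

at the start of round $i$. The same holds at the index where the procedure stops. Therefore

$$\mu(T\setminus H_\gamma)\le\min(1,720\Delta^2)\le27\Delta .$$

*Commissions.* Let $C$ be admitted in round $i$, and let $B=C\setminus H$ at the start of that round. By (8) and (9),

$$\mu(B\setminus T)\le P(B)+2\eta_i-\mu(B\cap T)\le2\eta_i+\tau_i/m\le3\eta_i\le\tau_i/4 .$$

Each clause added in the round thus increases $\mu(H\setminus T)$ by at most $3\eta_i$, and increases $\mu(H\cap T)$ by at least $\tau_i/4$. By (10), at most $4\min(k,1/\tau_i)$ clauses are added. Summing over rounds gives

$$\mu(H_\gamma\setminus T)\le12\sqrt{5L/M}\,\sum_{i\ge0}\min\!\left(k\sqrt{\tau_i},\frac1{\sqrt{\tau_i}}\right)\le188\Delta .$$

For the last step, split the sum at $\tau_i=1/k$. Each part is geometric with ratio $2^{-1/2}$ and largest term at most $\sqrt k$, so the sum is at most $7\sqrt k$.

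*Selection.* Define

$$J(H)=g(H)-g(T)+2(1-P(H))=g(H\setminus T)+(2-g(T))(1-P(H)).$$

The error of $H$ equals $g(H\setminus T)+g(T)(1-P(H))$, so it is at most $J(H)$. Also $J(H)\le3$ for every $H$.

On the event assumed above, (8) and $\gamma\le2$ give $J(H_\gamma)\le376\Delta+108\Delta$. Hence $\mathbb E J(H_\gamma)\le484\Delta+3/m$.

Batch $R$ is independent of all the candidates. Hoeffding's maximal inequality bounds the expected largest value of $|P_R(H)-P(H)|$ among them by $\sqrt{L/(2M)}$. The value of $J$ at the selected candidate exceeds $J(H_\gamma)$ by at most four times this deviation. Thus $EE(m)\le490\Delta$, which has the stated order. □

### A.4 Proof of Theorem 4

Choose $\nu$ with $1/\theta<1+\nu<1/\sigma$, so that $0<\nu<1$. For each *level* $\ell\ge3$ put

$$b=\lceil\ell^\nu\rceil,\qquad d=\lceil\ell/\ln\ell\rceil,\qquad\kappa=bd,\qquad q=q(\kappa),\qquad w_\ell=2^{2-\ell}.$$

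These satisfy $d\le\ell$ and $q\ge\max(5,2\ell)$. The weights sum to $1$, and each is at most $1/2$.

Let $X$ be the disjoint union of the corresponding spaces $Y_\ell$. Give $Y_\ell$ probability $w_\ell$, spread uniformly. The prior chooses level $\ell$ with probability $w_\ell$, and then a uniform target $T_s\subset Y_\ell$.

Level $\ell$ has $K_\ell=q^{b\ell}$ targets and $n_\ell=\ell q^b$ clauses. Since $\ln q=(2+2\nu+o(1))\ln\ell$, we have

$$\ln K_\ell=O(\ell^{1+\nu}\ln\ell),\qquad n_\ell=2^{o(\ell)}.$$

**(a)** Because $(1+\nu)\sigma<1$, the levels up to $\lceil B^\sigma\rceil+2$ contain at most $2^B$ targets when $B$ is large. The remaining levels have prior mass at most $2^{-B^\sigma}$.

**(b)** One positive example determines the level, and the prior is uniform within a level. By (1),
$$EE(m)\le\frac2m\sum_\ell w_\ell(1+\ln K_\ell)=O(1/m).$$

**(c)** If there is no positive example, return $\emptyset$. This contributes at most $g(T)(1-g(T))^m\le1/m$. Otherwise the level is known. If $2^\ell>m$, return $\emptyset$, whose error is at most $w_\ell\le4/m$.

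In the remaining case, list the $n_\ell=O(m)$ clauses of the level. Return the union of those which cover no negative example. The error is at most $x=w_\ell q^{-\ell}$, and it is zero unless an incorrect clause survives. By (2), each incorrect clause covers negative mass at least $x/2$. The expected contribution is therefore at most

$$x\min\bigl(1,n_\ell\exp(-mx/2)\bigr)\le\frac{2(1+\ln n_\ell)}m .$$

Averaging over levels gives $O(1/m)$.

**(d)** Read the level from the first example. If $2^\ell>m$, return $\emptyset$. Otherwise apply Theorem 3 to the $O(m)$ clauses of that level. The expected error is $O(\sqrt\ell\,\ln m/\sqrt m)$, and $\sum_\ell w_\ell\sqrt\ell$ is finite.

**(e)** Given $m$, let $\ell$ be the least level with $m\le q^{2\ell-d}/(50\cdot2^\ell)$. The logarithm of the right side is $(4+4\nu+o(1))\,\ell\ln\ell$, both at level $\ell$ and at level $\ell-1$. Hence $\ln m=(2+o(1))\,\ell\ln q$, which gives

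$$q^\ell=m^{1/2+o(1)},\qquad w_\ell=m^{-o(1)},\qquad q^b=m^{o(1)}.$$

Moreover $\ln m=o(\kappa^\theta)$, because $\kappa\ge\ell^{1+\nu}/\ln\ell$ and $(1+\nu)\theta>1$.

On $m$ examples of this level, a polynomial-time learner is a circuit of size $m^{O(1)}$. Suppose its expected error under the uniform distribution on $Y_\ell$, conditional on a target of level $\ell$, were at most $q^{-\ell}/4$. For large $m$, Theorem 1(b) with $t=1$, together with (6), would contradict LWE($\theta$).

The level has prior probability $w_\ell$ and instance probability $w_\ell$. Therefore

$$EE(m)\ge w_\ell^2\,q^{-\ell}/4=m^{-1/2-o(1)}. \qquad\square$$

### A.5 Proof of Theorem 5

Put $K=2\lfloor m/(2000\lambda^2)\rfloor$ and $\alpha=\sqrt{K/m}$. Then

$$\frac m{2000\lambda^2}\le K\le\frac m{1000\lambda^2},\qquad\frac1{45\lambda}\le\alpha\le\frac1{31\lambda}.$$

Let $T$ consist of $K$ points, each of probability $1/(4K)$. Add a negative point $x_0$ of probability $\alpha/64\ge1/(3000\lambda)$, and one more negative point carrying the remaining mass.

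The clauses are $T$, of size $\lambda\ln2$, and all sets $V\cup\{x_0\}$ with $V\subseteq T$, each of size $\lambda(K+1)\ln2$. These sizes have the required normalisation. Every clause other than $T$ contains $x_0$, and $\mathrm{score}(T)>\ln(1/4)$. It suffices to find a clause with score below $\ln(1/4)$.

Divide $T$ into $K/2$ fixed pairs. Let $V$ contain the more frequently observed point of each pair, with ties broken arbitrarily. Let $p$ be the number of examples in $V$.

The difference $Z$ between the two counts in a pair is a sum of $m$ independent symmetric variables with values in $\{-1,0,1\}$. It satisfies $\mathbb EZ^2=v$, where $v=2m/K\ge1$, and $\mathbb EZ^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt v}2,
\qquad\text{so}\qquad
\mathbb Ep=\frac m2+\frac K4\,\mathbb E|Z|\ge\frac m2+\frac{\sqrt{2mK}}8 .$$

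Changing one example changes $p$ by at most $1$. By McDiarmid's inequality, with probability at least $1-\exp(-K/200)$,

$$p\ge\frac m2+\frac{\sqrt{mK}}8=\frac m2\left(1+\frac\alpha4\right).$$

The clause $C=V\cup\{x_0\}$ has generality $(1+\alpha/8)/8$. On the event above,

$$\mathrm{score}(C)-\ln\tfrac14\le\ln\frac{1+\alpha/8}{1+\alpha/4}+\frac{2\lambda(K+1)\ln2}m\le-\frac\alpha{10}+3\lambda\alpha^2<0 .$$

Finally, $K/200\ge m/(4\cdot10^5\lambda^2)$, which gives the stated probability. □
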